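\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Zn}{\mathcal{Z}}
\newcommand{\graph}{\mathcal{G}}
\newcommand{\Cl}{C_{\mathrm{loc}}}
\newcommand{\Co}{C_{\mathrm{omn}}}
\newcommand{\Ce}{C_{\mathrm{er}}}
\newcommand{\St}{\mathbf{S}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\E}{\mathbf{E}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Causal Omniscience Can Cost a Factor $\Omega(z/\log z)$ in Networks with $z$ Jamming Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study unicast with vanishing error probability over an acyclic network in which $z$ unknown nodes are jammed, only the source is randomized, and no keys are shared in advance. Che, Chen, Ho, Jaggi and Langberg gave a routing scheme that has the same rate against a localized jammer, who sees only what his nodes receive, and against a causal omniscient jammer, who sees all traffic so far. We show that when internal nodes may perform non-linear operations, the two capacities can be very far apart. We construct networks in which the routing rate is exactly the capacity against the omniscient jammer, while the capacity against the localized jammer is $\Omega(z/\log z)$ times larger. This is optimal up to the logarithm, since the ratio never exceeds $z+1$. A second construction separates the capacities already for $z=1$. Non-linearity is essential: if internal nodes apply fixed linear maps, the two capacities agree in every acyclic network.
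\end{abstract}

\section{Introduction}

Network error correction, initiated by Yeung and Cai~\cite{YC}, asks how fast a source can communicate when an unknown part of the network is controlled by an adversary. The case of $z$ jammed unit links and min-cut $C>2z$ is well understood. A jammer who knows all transmissions in advance reduces the rate to $C-2z$. If his view is sufficiently limited, or if he is causal, then $C-z$ is achievable~\cite{JLHE,Jaggi,NL}, and he does no more harm than by falling silent. Causal jammers with a limited view of parallel links are treated in~\cite{Zhang}.

Jamming nodes are harder to analyze. Kosut {\it et al.}~\cite{KTT} showed that non-causal ones call for non-linear codes. Che {\it et al.}~\cite{Che} considered two causal models, the {\it localized} and the {\it causal omniscient} jammer, and obtained the same routing rate for both from a linear program (LP). They also gave examples in which replication or checking inside the network improves on that rate, and the rates they report with coding are again the same in both models. Later, Tian {\it et al.}~\cite{Tian} showed that if the source shares a short secret with every node in advance, then even an omniscient jammer does no more harm than a silent one. In these results a causal jammer gains nothing from observing links away from his own nodes.

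In this paper we show that, without pre-shared secrets, he can gain a factor nearly linear in $z$. In our networks the routing rate of~\cite{Che} cannot be improved at all against the omniscient jammer, whatever code is used, yet a non-linear code improves it by a factor $\Omega(z/\log z)$ against the localized jammer. We also separate the two models for one jamming node. In the other direction, we show that the equality observed in~\cite{Che} extends to all codes with fixed linear maps at internal nodes. A flow inequality of Bertsimas {\it et al.}~\cite{BNO} limits the ratio for arbitrary codes to $z+1$.

To our knowledge, no separation of these two capacities was known. When there are paths leading back into the sender, private links are known to lower the connectivity needed for reliable transmission~\cite{DW,SR}. That effect is absent here: our two capacities are positive in the same networks. Sayyari and Langberg~\cite{SL} recently gave codes against limited-view jamming nodes that distribute hash keys through the network, at rates governed by vertex connectivity. In their basic scheme, as in~\cite{Tian}, keys let a node verify that its data came from the source. Our bottleneck nodes cannot verify this. They use keys to verify that a possibly false message has {\it also been sent along another route}, so that the terminal can cancel it.

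Several of our tools are standard: one-time authentication~\cite{WC}, used through an intermediary as in~\cite{RB}; selecting the message from a list by a short hash~\cite{Jaggi,NL}; and attacks in which the jammer simulates part of the network~\cite{Dolev}. Splitting a node into many parallel copies, so that jamming a few has little effect, is in the spirit of~\cite[Sec.~X]{KTT}.

\subsection{Notational Conventions}

We write $[k]=\{1,\ldots,k\}$. Sets of nodes or indices are calligraphic, and the random variables in entropy calculations are boldface. A {\it link of capacity $c$} consists of $c$ parallel unit edges.

\section{Model}

\subsection{Network Model}

The network $\graph$ is a finite acyclic directed multigraph with unit edges, a source $s$ with no incoming edges, and a terminal $t$. All other nodes are {\it internal}. Fix a finite field $\F_q$. A code runs for $\tau$ time slots, and in each slot every edge carries a packet in $\F_q^m$. Within a slot the nodes act in a topological order. Our results hold for every such order.

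\subsection{Source and Network Encoding}

The source holds a message $M$ and a private random key. We call this pair the {\it source state}; it determines all packets leaving $s$. Each internal node sends arbitrary deterministic functions of the packets it has received so far. The code is {\it linear} if these functions are fixed $\F_q$-linear maps, which may vary from slot to slot. The source encoder and the decoder are unrestricted even in a linear code.

\subsection{Adversarial Models}

The jammer knows $\graph$, the code and $M$, and has private randomness. Before transmission he chooses a set $\Zn$ of at most $z$ internal nodes, and thereafter he chooses all packets leaving $\Zn$. The other nodes are {\it honest}. A node is {\it silent} on a link if it sends zeros there. Following~\cite{Che}, we distinguish two jammers.

\noindent 1) {\bf Localized:} his packets may depend on the packets received so far by nodes in $\Zn$.

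\noindent 2) {\bf Causal omniscient:} his packets may depend on all packets sent so far in the network.

The omniscient jammer of~\cite{Che} also sees the rest of the current slot. This does not affect our results. Our attacks do not use that ability, and our code against him needs only later slots to be hidden.

\subsection{Terminal Decoding and Code Parameters}

A code with message set $\mathcal M$ has rate $\log_q|\mathcal M|/(\tau m)$. A rate $R$ is {\it achievable} if for every $\epsilon>0$ some code of rate at least $R-\epsilon$ lets $t$ decode with error probability at most $\epsilon$, for every message and every attack. The suprema of achievable rates in the two models are $\Cl$ and $\Co$. Clearly $\Co\le\Cl$.

In converses the message is uniform, and we measure entropy in units of $\tau m$ symbols of $\F_q$. Thus a link of capacity $c$ carries entropy at most $c$. If $\St$ is the source state and $\mathbf V$ is the terminal's view under some attack, Fano's inequality gives
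\[
(1-\epsilon)R\le I(\St;\mathbf V)+H_b(\epsilon)
\]
for a code of rate $R$, where $H_b$ is the binary entropy function. We abbreviate this to $R\lesssim I(\St;\mathbf V)$, since the correction vanishes with $\epsilon$, uniformly in $m$ and $\tau$.

\section{Preliminaries}

\subsection{Routing Linear Program}

Let $f$ range over flows on $s$--$t$ paths that load each edge by at most $1$. The value of Linear Program~1 of~\cite{Che}, also written there as $C-\lambda(z)$, is
\[
F(z)=\max_f\ \min_{|\Zn|\le z}\ \sum_{p:\,p\cap\Zn=\emptyset}f(p).
\]
Let $\Ce$ be the smallest $s$--$t$ min-cut that remains after deleting at most $z$ internal nodes. A silent jammer shows that $\Cl\le\Ce$. The next lemma is the node version of an inequality in~\cite{BNO}.

\begin{lemma}\label{lem:flow}
$\Ce\le(z+1)F(z)$.
\end{lemma}
\begin{proof}
Give every internal node capacity $\Ce/(z+1)$, and consider a set of edges and internal nodes separating $s$ from $t$. Either it has at least $z+1$ nodes, or it has at least $\Ce$ edges. Hence there is a flow of value $\Ce$ that respects all capacities. Any $z$ nodes meet at most a fraction $z/(z+1)$ of it.
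\end{proof}

\subsection{Hashing}

Let $\F$ be a large extension field of $\F_q$. For $A\in\F^D$ put $h_\alpha(A)=\sum_{r=1}^D A_r\alpha^r$. If $\alpha$ is uniform in $\F$, then counting roots gives, for all $A\ne B$ and $\gamma\in\F$,
\begin{equation}\label{eq:hash}
\Pr[h_\alpha(B)-h_\alpha(A)=\gamma]\le D/|\F|.
\end{equation}
Call a list of candidate messages {\it short} if its length is bounded independently of $\F$. Suppose a node has a short list that contains $M\in\F^D$ and is independent of $\alpha$. By~\eqref{eq:hash}, the pair $(\alpha,h_\alpha(M))$ identifies $M$ in the list with probability tending to $1$ as $|\F|\to\infty$.

\subsection{Linear Codes}

Fix linear maps at the internal nodes. When $\Zn$ is jammed, $t$ receives $T_\Zn x+E_\Zn w$. Here $x$ lists all symbols leaving $s$, $w$ lists all symbols leaving $\Zn$, and $T_\Zn,E_\Zn$ are matrices over $\F_q$. Put
\begin{equation}\label{eq:rho}
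\rho=\min_{|\Zn|\le z}\big(\rank[T_\Zn\ E_\Zn]-\rank E_\Zn\big).
\end{equation}

\begin{lemma}\label{lem:linear}
Suppose that no set of at most $2z$ internal nodes separates $s$ from $t$. Then linear codes achieve $\rho/(\tau m)$ against the causal omniscient jammer. In particular, $\Co\ge F(z)$.
\end{lemma}
\begin{proof}
Repeating the maps over several generations multiplies $\rho$ and $\tau$ by the same number, so we may assume that $\tau$ is as large as we wish. Apply the maps to packets in $\F^m$. The source sends $x=GM$, where $M\in\F^\rho$. Choose $G$ so that $T_\Zn G$ is injective modulo the image of $E_\Zn$, for every $\Zn$. By~\eqref{eq:rho}, each of these conditions holds outside the zero set of a nonzero polynomial in the entries of $G$. So $G$ exists when $\F$ is large.

For each $\Zn$, at most one message is consistent with what $t$ receives. This gives a short list containing $M$. In two further slots, $s$ sends a fresh $\alpha$ and $h_\alpha(M)$. It uses a direct edge if there is one. Otherwise it uses $2z+1$ internally disjoint paths, which exist by Menger's theorem, and $t$ takes the majority. The list was fixed before $\alpha$ was sent, so $t$ decodes with high probability. The rate is $\rho/((\tau+2)m)$.

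For the last claim, take a rational optimal flow $f$, and take $m$ with all $mf(p)$ integral. Forward $mf(p)$ separate symbols along each path $p$ in one slot. The symbols on paths that avoid $\Zn$ arrive intact, so $\rho\ge mF(z)$.
\end{proof}

\section{Main Results}

\begin{table}[h]
\centering
\caption{Rates divided by $nc$, as $n,c\to\infty$}
\begin{tabular}{|l|c|c|}
\hline
 & Localized & Causal omniscient\\ \hline\hline
Theorem~\ref{thm:main}, routing LP & $1/k$ & $1/k$\\ \hline
Theorem~\ref{thm:main}, capacity & $1/\lfloor\log_2(k+1)\rfloor$ & $1/k$\\ \hline
Theorem~\ref{thm:one}, capacity & $\ge3$ & $\le8/3$\\ \hline
\end{tabular}
\end{table}

Our first theorem gives a family of networks for which we determine $\Co$ exactly and $\Cl$ asymptotically.

\begin{theorem}\label{thm:main}
Let $k\ge2$, $z\ge2k-1$, $n>z$ and $c\ge1$ be integers. Put $L=\lfloor\log_2(k+1)\rfloor$ and $N=n(c+1)$. There is an acyclic network in which, against $z$ jamming nodes,
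\[
\Co=F(z)=1+\frac Nk,\qquad
\frac{(n-z)c}{L}\le\Cl\le1+\frac NL .
\]
\end{theorem}

As $n,c\to\infty$, the ratio $\Cl/\Co$ tends to $k/L$. With $k=\lceil z/2\rceil$ this is $2$ for $z=3$, and $(\frac12+o(1))z/\log_2z$ for large $z$. A different network covers the smallest values of $z$.

\begin{theorem}\label{thm:one}
For all integers $z,n,c\ge1$ there is an acyclic network in which, against $z$ jamming nodes,
\[
\Cl\ge(3n-1)c,\qquad \Co\le\tfrac83nc+n+1 .
\]
\end{theorem}

The last theorem limits how far such examples can go.

\begin{theorem}\label{thm:limits}
In every acyclic network, $\Cl\le(z+1)\Co$. If only linear codes are allowed, the capacities against the two jammers are equal.
\end{theorem}

\section{Proofs}

A {\it wide} link is one whose capacity is large enough for the flow and the code that we describe. This capacity depends only on $k,n,c$, and the converses hold whatever it is.

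We build the two networks for $z_0=2k-1$ and $z_0=1$ jamming nodes, respectively. For $z>z_0$, add $z-z_0$ nodes, each with a wide link from $s$ and a wide link to $t$. In every attack these nodes are jammed and silent. In our codes they forward $M$, and $t$ adds what they send to its short list. Then either the list contains $M$, or at most $z_0$ of the original nodes are jammed. So in analyzing the codes and attacks we may ignore the added nodes and assume $|\Zn|\le z_0$.

\subsection{The Network for Theorem~\ref{thm:main}}

There are $k$ {\it groups} and $n$ {\it lanes}. Group $j\in[k]$ consists of nodes $a_j,b_j,d_j$. Lane $i\in[n]$ consists of nodes $u_i,v_i,y_i$ and $x_{i1},\ldots,x_{ik}$. For all $i$ and $j$ there are the following links.
\[
\begin{array}{l|l}
\text{capacity}&\text{links}\\ \hline
1& s\to t,\quad u_i\to v_i\\
c& y_i\to t\\
\text{wide}& s\to a_j,\quad s\to b_j,\quad a_j\to u_i,\quad a_j\to x_{ij},\\
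& v_i\to x_{ij},\quad v_i\to y_i,\quad v_i\to t,\\
& x_{ij}\to b_j,\quad x_{ij}\to d_j,\\
& b_j\to y_i,\quad b_j\to d_j,\quad d_j\to t
\end{array}
\]
Listing the node types as $s,a,u,v,x,b,d,y,t$ shows that the network is acyclic. Let $\U$ denote all packets on the links $u_i\to v_i$. Let $\Y$ consist of $\U$ and all packets on the links $y_i\to t$. Then $H(\Y)\le N$.

The idea is as follows. Each $b_j$ offers a version of the message to the bottleneck $y_i$, which cannot tell which version is true. If $t$ already knew the false versions, $y_i$ could send a sum of all versions instead of dividing its link among them. A tag from $x_{ij}$ certifies that the version has been handed to $d_j$. A localized jammer cannot forge the tag, so he must spend a node on $d_j$ to hide a false version from $t$. An omniscient jammer reads the key and forges the tag.

\subsection{Omniscient Jamming}

\noindent{\it Proof that $\Co=F(z)=1+N/k$:}

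{\bf Step 1 (routing):} Put $\lambda=N/k$. For all $i$ and $j$, send flow $c/k$ along each of the paths $s,a_j,x_{ij},d_j,t$ and $s,b_j,y_i,t$, and flow $1/k$ along $s,a_j,u_i,v_i,t$. For each $j$, send $n/k$ along $s,b_j,d_j,t$. Finally, send $1$ along $s\to t$, and $\lambda$ through each of the $z-z_0$ added nodes.

All link capacities are respected. Each of $a_j,b_j,d_j$ carries $\lambda$, and each lane node carries at most $c\le\lambda$. The total flow is $1+(z+1)\lambda$, so $F(z)\ge1+\lambda$. Because of the link $s\to t$, Lemma~\ref{lem:linear} applies and gives $\Co\ge F(z)$.

{\bf Step 2 (converse):} Fix a code, and let $\St_1,\ldots,\St_k$ be independent source states. In the {\it reference experiment}, $a_j$ and $b_j$ receive the packets that the source would send them in state $\St_j$, and all internal nodes follow the code. We take $\Y$ from this experiment.

For each $j$ we describe an attack in which the real source state is $\St_j$. The jammer takes $d_j$, together with $a_{j'}$ and $b_{j'}$ for all $j'\ne j$. These are $2k-1$ nodes. He keeps $d_j$ silent. For each $j'\ne j$ he samples $\St_{j'}$ himself and does the following.
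\begin{itemize}
\item He privately runs honest copies of $a_{j'}$, $b_{j'}$ and all $x_{ij'}$. Their only outside inputs are the packets determined by $\St_{j'}$ and the packets on the links $v_i\to x_{ij'}$. He overhears the latter before $b_{j'}$ has to act.
\item On the links $a_{j'}\to u_i$ and $b_{j'}\to y_i$ he sends the outputs of these copies.
\item On the real links $a_{j'}\to x_{ij'}$ and $b_{j'}\to d_{j'}$ he is silent.
\end{itemize}
By induction over the slots and the node order, every $u_i$, $v_i$ and $y_i$ receives exactly what it receives in the reference experiment. So the attack produces the same $\Y$.

The outputs of each $v_i$ are functions of $\U$. For $j'\ne j$, the same is therefore true of the real $x_{ij'}$, and hence of $d_{j'}$. Thus the terminal's view is a function of $\Y$ and the link $s\to t$, which gives
\[
R\lesssim1+I(\St_j;\Y).
\]
The states are independent, so $\sum_jI(\St_j;\Y)\le H(\Y)\le N$. Averaging over $j$ yields $\Co\le1+N/k$. \hfill$\blacksquare$

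\begin{remark}
Everything that the jammer overhears in this attack is a function of $\U$, whose entropy is at most $n$. As $c\to\infty$, this is a vanishing fraction of either capacity.
\end{remark}

\subsection{Localized Jamming}

A plain sum at $y_i$ is not quite enough. The jammer can hide a false version by taking a whole group, at the price of leaving more groups truthful. We therefore weight each version by a vector that depends on how many groups offer it.

\begin{lemma}\label{lem:vectors}
If $|\F|>2^k$, there are $g_1,\ldots,g_k\in\F^L$ with the following property. Whenever $\mu\in[k]$ and the elements of $\mathcal A\subseteq[k]$ have a sum $\sigma$ with $\sigma<\mu$ and $\sigma+\mu\le k$, the vector $g_\mu$ is not in the span of $\{g_\nu:\nu\in\mathcal A\}$.
\end{lemma}
\begin{proof}
Let $V_r$ be the span of the first $r$ unit vectors, and put $\delta(\mu)=\min\{L,\lfloor\log_2\mu\rfloor+1\}$. We choose $g_\mu\in V_{\delta(\mu)}$ for $\mu=1,2,\ldots$ in turn.

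Fix $\mu$ and an admissible $\mathcal A$, and write $\delta=\delta(\mu)$. Every $\nu\in\mathcal A$ is less than $\mu$, so $g_\nu$ has been chosen and lies in $V_\delta$. Suppose these vectors span $V_\delta$, and pick a basis among them with indices $\nu_1<\cdots<\nu_\delta$. The first $r$ basis vectors lie in $V_{\delta(\nu_r)}$. Hence $\delta(\nu_r)\ge r$, and $\nu_r\ge2^{r-1}$. It follows that $\sigma\ge2^\delta-1$ and $\mu\ge2^\delta$. The latter forces $\delta=L$. But then $k\ge\sigma+\mu\ge2^{L+1}-1$, contrary to the definition of $L$.

So $g_\mu$ has to avoid at most $2^k$ proper subspaces of $V_\delta$, which is possible because $|\F|>2^k$.
\end{proof}

\noindent{\it Proof that $\Cl\ge(n-z)c/L$:}
We use one slot, with packets of $2kL$ symbols of $\F$. A {\it word} is a vector in $\F^D$, where $D=2kc(n-z)$. The message is a word, so the rate is $(n-z)c/L$. A Reed--Solomon code maps each word $A$ to row vectors $\phi_1(A),\ldots,\phi_n(A)\in\F^{2kc}$, any $n-z$ of which determine $A$.

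{\bf Source:} It sends $M$ to every $a_j$ and $b_j$. To $a_j$ it also sends independent uniform vectors $r_{1j},\ldots,r_{nj}\in\F^{2k}$. On the link $s\to t$ it sends $(\alpha,h_\alpha(M))$, with an independent uniform $\alpha$.

{\bf Intermediate Nodes:}
\begin{itemize}
\item $a_j$ sends $M$ to $x_{ij}$ and $r_{ij}$ to $u_i$.
\item $u_i$ sends the sum $K_i$ of its $k$ inputs to $v_i$.
\item $v_i$ reads $K_i$ as $k$ pairs $(\alpha_{ij},\beta_{ij})$. It sends the $j$th pair to $x_{ij}$ and all pairs to $y_i$. It is silent towards $t$.
\item $x_{ij}$ receives a word $A_{ij}$ from $a_j$. It sends $A_{ij}$ to $d_j$, and the tag $\theta_{ij}=h_{\alpha_{ij}}(A_{ij})+\beta_{ij}$ to $b_j$.
\item $b_j$ sends $M$ to $d_j$ and $(M,\theta_{ij})$ to $y_i$.
\item $d_j$ forwards all its inputs to $t$.
\item $y_i$ receives a pair $(B_{ij},\theta'_{ij})$ from $b_j$. It {\it accepts} $j$ if $\theta'_{ij}=h_{\alpha_{ij}}(B_{ij})+\beta_{ij}$. Let $\mu_i(B)$ be the number of accepted $j$ with $B_{ij}=B$. Then $y_i$ sends the $L\times2kc$ matrix
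\begin{equation}\label{eq:mix}
\sum_{B:\,\mu_i(B)>0}g_{\mu_i(B)}\,\phi_i(B),
\end{equation}
which fills exactly $c$ packets.
\end{itemize}

{\bf Terminal:} A localized jammer never sees $\alpha$, so it suffices for $t$ to form, from its other inputs, a short list that contains $M$ with high probability. Fix $M$ and the attack. Call a lane {\it clean} if all its nodes are honest. At least $n-z\ge1$ lanes are clean.

{\bf Step 1 (counting groups):} The terminal first lists all words forwarded by the nodes $d_j$. Suppose some group has $d_j$ honest and at least one of $a_j,b_j$ honest. Then $M$ reaches $d_j$, from $b_j$ or through a clean lane, and we are done. Assume from now on that there is no such group.

Let $\mathcal T$ be the set of groups in which $a_j$ and $b_j$ are both honest. Let $\mathcal B$ be the set of groups with all three nodes jammed. A group in $\mathcal T$ has one jammed node, and a group outside $\mathcal T\cup\mathcal B$ has two. Hence $2k-|\mathcal T|+|\mathcal B|\le2k-1$, that is,
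\begin{equation}\label{eq:count}
|\mathcal B|<|\mathcal T|.
\end{equation}

{\bf Step 2 (no forgery):} Fix a clean lane $i$. By~\eqref{eq:count} there is some $j_0\in\mathcal T$. Let $\Omega$ consist of all randomness of the source and the jammer except $r_{ij_0}$. That vector travels only along $s,a_{j_0},u_i$, and all nodes $a_j$ act before $u_i$. So $\Omega$ determines the other inputs of $u_i$ and all the words $A_{ij}$. In particular, $K_i$ is uniform given $\Omega$.

For fixed $\Omega$, the map $(\alpha_{ij},\beta_{ij})_j\mapsto(\alpha_{ij},\theta_{ij})_j$ is a bijection. Hence each $\alpha_{ij}$ is uniform given $\Omega$ and the tags $(\theta_{ij})_j$. Internal nodes outside lane $i$ are affected by $r_{ij_0}$ only through these tags. Thus $\Omega$ and the tags determine every pair $(B_{ij},\theta'_{ij})$. Acceptance of $j$ means that
\[
h_{\alpha_{ij}}(B_{ij})-h_{\alpha_{ij}}(A_{ij})=\theta'_{ij}-\theta_{ij}.
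\]
By~\eqref{eq:hash} and a union bound, except with probability $nkD/|\F|$, we have $B_{ij}=A_{ij}$ for every accepted $j$ in every clean lane $i$. Assume that this holds.

{\bf Step 3 (cancellation):} Fix a clean lane $i$. All of $\mathcal T$ is accepted with the word $M$, so $\mu_i(M)\ge|\mathcal T|$. Now let $B\ne M$ occur in~\eqref{eq:mix}. For each accepted $j$ that offers $B$ we have $A_{ij}=B_{ij}\ne M$, so $a_j$ and $b_j$ are both jammed. If some such $j$ is outside $\mathcal B$, then $d_j$ is honest and has forwarded $B=A_{ij}$ to $t$. In that case call $B$ {\it exposed}, and otherwise call it {\it hidden}.

By~\eqref{eq:count}, the multiplicities of the hidden words sum to at most $|\mathcal B|<\mu_i(M)$. Together with $\mu_i(M)$ they sum to at most $k$. By Lemma~\ref{lem:vectors}, some linear functional on $\F^L$ takes the value $1$ on $g_{\mu_i(M)}$ and vanishes on $g_{\mu_i(B)}$ for every hidden $B$. Subtracting the exposed terms from~\eqref{eq:mix} and applying this functional to each column gives $\phi_i(M)$. Doing so in $n-z$ clean lanes gives $M$.

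To carry this out, $t$ needs to know $n-z$ clean lanes. For each of them it needs $\mu_i(M)$, the multiplicities of the hidden and of the exposed words, and an index $j$ through which each exposed word arrived. The number of possibilities for these data depends only on $n$ and $k$. The terminal tries all of them and lists the results. Letting $|\F|\to\infty$ completes the proof. \hfill$\blacksquare$

\medskip
\noindent{\it Proof that $\Cl\le1+N/L$:}
Since $k\ge2^L-1$, we can partition $[k]$ into sets $\mathcal I_1,\ldots,\mathcal I_L$ with $|\mathcal I_\ell|=2^{\ell-1}$ for $\ell<L$ and $|\mathcal I_L|\ge2^{L-1}$. Take independent source states $\St_1,\ldots,\St_L$. In the reference experiment, the groups in $\mathcal I_\ell$ are fed from $\St_\ell$, and all internal nodes follow the code.

In attack $\ell$ the real state is $\St_\ell$. The jammer takes $a_j$ and $b_j$ for all $j\notin\mathcal I_\ell$. He runs them according to the code, but replaces their inputs from $s$ by those of the corresponding states, which he samples himself. He also takes and silences $d_j$ for all $j\in\mathcal I_1\cup\cdots\cup\mathcal I_\ell$. This attack is localized, it reproduces the $\Y$ of the reference experiment, and it uses
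\[
2(k-|\mathcal I_\ell|)+|\mathcal I_\ell|+2^{\ell-1}-1\le2k-1
\]
nodes. The outputs of the honest nodes $d_j$ are functions of $\U$ and $\St_{\ell+1},\ldots,\St_L$. Therefore
\[
R\lesssim1+I(\St_\ell;\Y\mid\St_{\ell+1},\ldots,\St_L).
\]
By the chain rule, these $L$ information terms sum to at most $H(\Y)\le N$. Averaging over $\ell$ completes the proof of Theorem~\ref{thm:main}. \hfill$\blacksquare$

\subsection{A Separation for $z=1$}

\noindent{\it Proof of Theorem~\ref{thm:one}:}
The internal nodes are $a,b,x,w,y,v_1,v_2$, and $p_{\ell i}$ for $\ell\in[3]$ and $i\in[n]$. We call $p_{\ell1},\ldots,p_{\ell n}$ {\it row} $\ell$. The links are as follows.
\[
\begin{array}{l|l}
\text{capacity}&\text{links}\\ \hline
1& s\to t,\quad s\to p_{\ell i}\\
c& p_{\ell i}\to t\\
nc& y\to v_1,\quad y\to v_2\\
\text{wide}& s\to a\to x\to w\to y,\\
& s\to b,\quad b\to x,\quad b\to w,\quad b\to y,\\
& a\to p_{1i},\quad w\to p_{2i},\quad b\to p_{3i},\\
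& v_1\to p_{1i},\quad v_1\to p_{3i},\\
& v_2\to p_{2i},\quad v_2\to p_{3i}
\end{array}
\]
Here $y$ has to learn whether $a$ or $w$ is at fault. A password lets $x$ accuse $a$ in a way that a localized jammer at $w$ cannot imitate.

{\bf Step 1 (localized code):} Use one slot and packets of three symbols of $\F$. The message is a word of $3c(3n-1)$ symbols. A Reed--Solomon code maps a word $A$ to $4n$ blocks $\phi_{\ell i}(A)\in\F^{3c}$, for $0\le\ell\le3$ and $i\in[n]$, any $3n-1$ of which determine $A$. The blocks with $\ell=0$ are the {\it spares} of $A$.

The source sends $M$ to $a$ and $b$, a uniform password $\pi\in\F$ to $b$, and a seed and hash of $M$ to $t$. To $p_{\ell i}$ it sends a seed and the hashes of $M$ and $\phi_{0i}(M)$. The password and all seeds are independent. The internal nodes act as follows.
\begin{itemize}
\item $a$ and $b$ send $M$ on all their links. In addition, $b$ sends $\pi$ to $x$ and $y$ only.
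\item $x$ sends $w$ the word received from $a$, with a token. The token is the password if the two words at $x$ differ, and is $0$ otherwise.
\item $w$ forwards this word and token to $y$. It sends both of its words to every node of row $2$.
\item $y$ has a word $A$ from $w$ and a word $B$ from $b$. If the token equals the password, it sends the spares of $B$ to $v_1$ and those of $A$ to $v_2$. Otherwise it does the reverse.
\item $v_1$ and $v_2$ pass their $i$th block to their successors with index $i$.
\item If $p_{\ell i}$ has a word matching the hash of $M$, it sends block $(\ell,i)$ of that word. Otherwise it sends a received block matching its second hash, if there is one.
\end{itemize}
The words and blocks arriving at an honest $p_{\ell i}$ are independent of its seed. By~\eqref{eq:hash}, with high probability it accepts nothing false. There are four cases.
\begin{itemize}
\item $a$ is jammed. Rows $2$ and $3$ receive $M$, and $B=M$. Either $A=M$ or the token is $\pi$. In both cases $v_1$ supplies row $1$ with the true spares.
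\item $w$ is jammed. Rows $1$ and $3$ receive $M$, and $B=M$. Since $x$ sends the token $0$, the jammer's view is independent of $\pi$. Except with probability $1/|\F|$, node $v_2$ supplies row $2$ with the true spares.
\item $b$ is jammed. Rows $1$ and $2$ receive $M$, and $A=M$. One of $v_1,v_2$ supplies row $3$ with the true spares.
\item None of $a,b,w$ is jammed. All three rows receive $M$, and at most one of their nodes is jammed.
\end{itemize}
In each case at most one row uses spares, and $t$ receives at least $3n-1$ correct blocks with distinct labels. It forms a short list by trying all choices of blocks and labels, and then uses its hash. Hence $\Cl\ge(3n-1)c$.

{\bf Step 2 (omniscient converse):} Fix a code. In the reference experiment, $a$ and $b$ are fed from independent source states $\St_a$ and $\St_b$, and $a,b,x,w,y$ follow the code. Let $\E_1$ and $\E_2$ be the packets on $y\to v_1$ and $y\to v_2$. Each of the following attacks reproduces $(\E_1,\E_2)$. In each, the jammer samples the other state himself.
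\begin{itemize}
\item The real state is $\St_b$ and $a$ is jammed. It acts towards $x$ as in the experiment, and is silent towards row $1$.
\item The real state is $\St_b$ and $w$ is jammed. The jammer overhears $b\to x$ and runs private copies of $a$ and $x$. Node $w$ acts towards $y$ as in the experiment, and is silent towards row $2$.
\item The real state is $\St_a$ and $b$ is jammed. It acts towards $x,w,y$ as in the experiment, and is silent towards row $3$.
\end{itemize}
The outputs of the affected row are determined by its $n$ links from $s$ together with, respectively, $\E_1$, $\E_2$, or both. The other inputs of $t$ have total capacity $2nc+1$. Hence
\begin{multline*}
R\lesssim2nc+n+1\\
+\min\{I(\St_b;\E_1),\,I(\St_b;\E_2),\,I(\St_a;\E_1,\E_2)\}.
\end{multline*}
Since the states are independent,
\begin{align*}
I(\St_a;\E_1,\E_2)&\le I(\St_a;\E_1,\E_2\mid\St_b)\\
&\le H(\E_1\mid\St_b)+H(\E_2\mid\St_b).
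\end{align*}
So the three terms in the minimum sum to at most $H(\E_1)+H(\E_2)\le2nc$. This gives $\Co\le\frac83nc+n+1$. \hfill$\blacksquare$

\begin{remark}
The converses in Theorems~\ref{thm:main} and~\ref{thm:one} also hold if internal nodes have private randomness. Condition every information term on the coins of all real and simulated internal nodes, which are independent of the source states.
\end{remark}

\subsection{Limits on the Separation}

\noindent{\it Proof of Theorem~\ref{thm:limits}:}
Suppose first that $\Zn_1\cup\Zn_2$ separates $s$ from $t$, where $\Zn_1,\Zn_2$ are disjoint sets of at most $z$ internal nodes. We check that the usual symmetrization attack~\cite{Dolev,Tian} is localized. Let $\mathcal R$ be the set of nodes, including $s$, that are reachable from $s$ while avoiding $\Zn_1\cup\Zn_2$. Every edge leaving $\mathcal R$ ends in $\Zn_1\cup\Zn_2$. Consider a system with two copies $\mathcal R_1,\mathcal R_2$ of $\mathcal R$ that hold different messages. All edges entering these copies carry zeros, $\Zn_i$ is fed from $\mathcal R_i$, and otherwise all nodes follow the code.

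When $\mathcal R_1$ is real, a localized jammer at $\Zn_2$ produces this system by simulating $\mathcal R_2$, provided that $\mathcal R_1$ receives the right inputs from the honest set $\Zn_1$. To arrange this, we modify the system so that the edges from $\Zn_i$ into $\mathcal R_i$ carry the packets prescribed by the code, and only the edges from $\Zn_{3-i}$ into $\mathcal R_i$ carry zeros. The jammer at $\Zn_2$ is then silent towards the real $\mathcal R_1$, and he knows all inputs of his private copy $\mathcal R_2$. By symmetry, a jammer at $\Zn_1$ produces the same system when $\mathcal R_2$ is real. So one of the two messages has error probability at least $1/2$, and all the capacities in the theorem are zero.

If there is no such separator, Lemmas~\ref{lem:flow} and~\ref{lem:linear} give
\[
\Cl\le\Ce\le(z+1)F(z)\le(z+1)\Co .
\]
Finally, consider a linear code. A localized jammer can choose a set $\Zn$ attaining~\eqref{eq:rho} and send a uniformly random $w$. The terminal's view then depends on the source state only through the coset of $T_\Zn x$ modulo the image of $E_\Zn$. This coset takes at most $q^\rho$ values, so $R\lesssim\rho/(\tau m)$. By Lemma~\ref{lem:linear}, linear codes achieve that rate against the omniscient jammer. \hfill$\blacksquare$

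\section{Beyond These Examples}

The supremum of $\Cl/\Co$ over acyclic networks of positive capacity lies between $(\frac12+o(1))z/\log_2z$ and $z+1$. For $z=1$ it lies between $9/8$ and $2$. We leave both gaps open. The upper bound on $\Cl$ in Theorem~\ref{thm:main} shows that no better code can remove the logarithm in our networks, so a linear separation would need a different construction.

\end{document}
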